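# On dependent rounding with one random number: planarity and genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several dependent rounding schemes draw one uniform random number and set each variable to 1 on one circular interval of its range. We ask which problems admit such a scheme, and how many intervals per variable are needed otherwise. For an integral polytope $\{x: Ax=b,\ 0\le x\le 1\}$, one interval suffices at every point if and only if the affine hull is parametrized by differences of node potentials. For 0–1 network flows, this means that the nonconstant arcs form a planar graph. On a network of orientable genus $g$, $O(4^g)$ intervals per arc suffice, whatever its size. For rounding a unit flow in an acyclic network to a path, $O(\sqrt{g\log g})$ intervals per arc suffice ($g\ge2$), and the worst-case average number per arc is $\Theta(\sqrt g)$.

*Keywords:* Linear programming; Randomized rounding; Network flows; Planar graphs; Genus

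## 1. Introduction

Bertsimas, Teo and Vohra [1] gave short integrality proofs for several linear programming relaxations by rounding the variables dependently. Their schemes for the minimum cut, for sign-balanced Boolean optimization and for the $k$-median problem on a cycle share the following form:

- Given a fractional solution $\bar x$, assign to each variable $x_e$ an interval of length $\bar x_e$ on a circle of length 1.
- Draw one uniform point $U$ of the circle, and set $x_e=1$ when its interval contains $U$.

The intervals are placed so that every outcome is feasible. Their scheme for lot-sizing is different. It walks along a unit flow in an acyclic network and draws a new random number at each setup.

Any distribution on a finite set can be generated from one random number. What distinguishes the first three schemes is that each variable changes at most twice as $U$ goes round the circle. We ask when this is possible, and how many changes are needed when it is not.

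Let $P\subseteq[0,1]^E$ be a polytope with 0–1 vertices. A *sweep* for $\bar x\in P$ is a function $X$ from $[0,1)$ to the vertices of $P$ that is constant on each of finitely many half-open intervals and satisfies $\int_0^1X(u)\,du=\bar x$. We regard $[0,1)$ as a circle. The points at which $X_e$ changes are the *switches* of $e$, and their number is denoted by $\sigma_e$. One interval per variable means $\sigma_e\le2$ for all $e$. Carathéodory's theorem gives only $\sigma_e\le\dim P+1$.

Two switches are known to suffice in some other cases. For planar flows this is implicit in the uppermost path method of Ford and Fulkerson [6] and in the face potentials of Hassin [9] and Khuller et al. [11]. Van den Heuvel and Thomassé [10] proved it for rational points of matroid polytopes. If $u$ is read as time, a sweep of an assignment polytope is a preemptive schedule. The classical constructions of such schedules [8,12] give bounds that grow with the size of the instance.

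There is a related question about cycle bases. Mac Lane [14] showed that a graph is planar exactly when it has a cycle basis using each edge at most twice. Lehner and Miraftab [13] showed that $O(\log^2g)$ uses per edge suffice in genus $g$. A sweep is more constrained than a basis, since all its values must be feasible and their mean is prescribed.

In the next section we prove a converse to the method of [1]. For integral polytopes of the form $\{x:Ax=b,\ 0\le x\le1\}$, two switches suffice everywhere only when threshold rounding of node potentials already achieves this. For network flows the condition is planarity.

In Section 3 we show that the number of switches is bounded by a function of the genus alone. For arbitrary 0–1 flows the bound is $3\cdot4^g$. Our main result concerns unit flows in acyclic networks. For these, $O(\sqrt{g\log g})$ switches per arc suffice, and the worst-case average per arc is $\Theta(\sqrt g)$. We know of no earlier bound independent of the size of the network, even on the torus. Two gaps remain: a factor $\sqrt{\log g}$ for the worst arc of a unit flow, and the range between $\sqrt g$ and $4^g$ for general flows.

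All our results are existence statements, and running times are not analyzed. Genus means the orientable genus of the underlying undirected graph. We use the standard facts [15] that a minimum genus embedding of a connected graph is cellular, and that a cellular embedding of genus $g$ with $n$ nodes and $m$ arcs has $m-n+2-2g$ faces.

## 2. One interval per variable and planarity

Throughout this section,
$$P=\{x\in\mathbb R^E: Ax=b,\ 0\le x\le1\}$$
is nonempty and has 0–1 vertices. The matrix $A$ need not be totally unimodular.

### 2.1. Node potentials

Let $H$ be a directed graph with arc set $E$, where loops and parallel arcs are allowed. A *tension* of $H$ is a vector whose entry on each arc $(i,j)$ is $p_j-p_i$, for some node potentials $p$.

Suppose that every tension of $H$ lies in the kernel of $A$. Let $\bar x\in P$, and suppose that $\bar x-z$ is the tension of $p$ for some integer vector $z$. The threshold rounding of [1] then takes the following form:

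- Draw $U$ uniformly from $[0,1)$.
- For $e=(i,j)$, set $X_e(U)=z_e+\lfloor p_j+U\rfloor-\lfloor p_i+U\rfloor$.

We record its standard properties.

**Lemma 1.** *$X$ is a sweep for $\bar x$ with $\sigma_e\le2$ for all $e$. Moreover, $X(u)-\bar x$ is a tension of $H$ for every $u$.*

**Proof.** Both $X(u)-z$ and $\bar x-z$ are tensions. So their difference is a tension, and $AX(u)=b$. The integer $X_e(u)$ differs from $\bar x_e\in[0,1]$ by less than 1, so it is 0 or 1. The mean is $\bar x$ because $\int_0^1\lfloor a+u\rfloor\,du=a$. Finally, $X_e$ has period 1 and can change only at $-p_i$ and $-p_j$ modulo 1. □

### 2.2. A converse

Let $L$ be the linear space spanned by the differences of points of $P$.

**Theorem 1.** *Every point of $P$ has a sweep with $\sigma_e\le2$ for all $e$ if and only if $L$ is the space of tensions of a directed graph with arc set $E$. If it is not, the points having such a sweep form a set of relative measure zero in $P$.*

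**Proof.** If $L$ is a tension space, apply Lemma 1 with any vertex of $P$ as $z$.

For the converse, call $\bar x\in P$ *generic* if it lies in no affine subspace of dimension less than $\dim P$ that is spanned by vertices of $P$. There are finitely many such subspaces, so almost every point is generic. It suffices to show that $L$ is a tension space whenever one generic point has a sweep $X$ with all $\sigma_e\le2$. We may assume that $\dim P\ge1$.

Let $d^1,\dots,d^r$ be the jumps of $X$ round the circle. By genericity the values of $X$ affinely span $P$, so the jumps span $L$. For each $e$, either all the numbers $d^1_e,\dots,d^r_e$ vanish, or exactly two are nonzero, say $d^i_e=-1$ and $d^j_e=1$.

Define $H$ on the nodes $1,\dots,r$ by making $e$ a loop in the first case and the arc $(i,j)$ in the second. Then $\sum_ip_id^i$ is the tension of $p$. Hence $L$ is the tension space of $H$. □

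### 2.3. Network flows

Let $D=(V,E)$ be a directed graph with integer supplies $b_v$. Its *0–1 flow polytope* is defined by
$$\sum_{e\text{ leaves }v}x_e-\sum_{e\text{ enters }v}x_e=b_v\quad(v\in V),\qquad 0\le x_e\le1\quad(e\in E).$$
Assume that it is nonempty, and let $D^\circ$ consist of the arcs whose variables are not constant on it.

**Theorem 2.** *Every point of the 0–1 flow polytope has a sweep with $\sigma_e\le2$ for all $e$ if and only if $D^\circ$ is planar.*

**Proof.** A relative interior point is strictly between 0 and 1 on every arc of $D^\circ$. Thus $L$ is the space of circulations of $D^\circ$. If $D^\circ$ is planar, these are the tensions of its planar dual, with the constant arcs added as loops.

Conversely, suppose that $L$ is the tension space of $H$. The constant arcs are loops of $H$, and we delete them. The minimal nonempty supports of circulations are the cycles of the underlying graph, and those of tensions are its minimal cuts. So the cycles of $D^\circ$ are exactly the minimal cuts of $H$. By Whitney's theorem [16], a graph for which such an $H$ exists is planar. Theorem 1 completes the proof. □

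In particular, the perfect matching polytope of a bipartite graph admits one interval per variable exactly when the edges that occur in perfect matchings form a planar graph. Almost no $3\times3$ doubly stochastic matrix can be rounded in this way.

## 3. Several intervals per variable and genus

We first treat all 0–1 flows. We then turn to unit flows in acyclic networks, where a much smaller bound holds.

### 3.1. Network flows

On a surface, not every circulation comes from face potentials. We show that a fractional flow is a mixture of few flows to which Lemma 1 applies. The parity argument is the one familiar from Doignon's theorem [4].

**Theorem 3.** *If $D$ has genus at most $g$, every point of its 0–1 flow polytope $P$ has a sweep with $\sigma_e\le3\cdot4^g$ for all $e$.*

**Proof.** Components can be rounded separately with the same random number. So assume that $D$ is connected and cellularly embedded with genus $g$.

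Let $C$ be the space of circulations, and let $C_0\subseteq C$ be the tension space of the dual graph. The dimension of $C$ is $m-n+1$, and that of $C_0$ is one less than the number of faces. Hence $C/C_0$ has dimension $2g$. Both spaces are rational, so the integer circulations map onto a lattice $\Lambda$ of rank $2g$ in $C/C_0$.

Fix a vertex $x^0$ of $P$. The *class* $[x]$ of $x\in P$ is the image of $x-x^0$ in $C/C_0$. The class of every vertex lies in $\Lambda$. If $[x]\in\Lambda$, then $x$ differs from an integer vector by an element of $C_0$. Lemma 1 then gives a sweep for $x$ with at most two switches per arc, all of whose values have class $[x]$.

Fix a Euclidean norm on $C/C_0$. Among the distributions on vertices with mean $\bar x$, choose one that minimizes the expected squared norm of the class.

Suppose that its support contains vertices $y,y'$ whose classes are distinct but congruent modulo $2\Lambda$. The class of $(y+y')/2$ lies in $\Lambda$, so this midpoint is a mixture of vertices of its own class. Replace equal positive masses of $y$ and $y'$ by that mixture. The mean is unchanged and, by strict convexity, the objective decreases. This is a contradiction.

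Thus at most $|\Lambda/2\Lambda|=4^g$ classes occur. We round as follows:

- Divide the circle into one interval for each class, with length equal to its probability.
- On that interval, use a rescaled copy of the sweep of Lemma 1 for the conditional mean of the class.

Each arc switches at most twice inside each interval and at most once at each junction. □

### 3.2. Paths in an acyclic network

Let $D$ be acyclic with $m$ arcs, and let $\bar x$ be a unit flow from $s$ to $t$. We assume that every node lies on an $s$–$t$ path, so there are at most $m+1$ nodes. The values of a sweep are now $s$–$t$ paths. For a node $v$, let $\sigma_v$ count the switches of the indicator that the path visits $v$.

The following construction uses nonnegative node weights $w_i$ in step $i$.

- Start with $D_1=D$, the residual flow $\bar x$, and any $s$–$t$ path $Q_1$.
- In step $i$, let $e_i$ be an arc of $Q_i$ with the least residual flow, say $\lambda_i$. Subtract $\lambda_i$ along $Q_i$, and delete $e_i$ to obtain $D_{i+1}$.
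- If $D_{i+1}$ has no $s$–$t$ path, put $c_i=0$ and stop. Otherwise choose such a path $Q_{i+1}$ so as to minimize $c_i$, the $w_i$-weight of the nodes lying on exactly one of $Q_i$ and $Q_{i+1}$.
- Let $X$ take the values $Q_1,Q_2,\dots$ on consecutive intervals of lengths $\lambda_1,\lambda_2,\dots$.

There are at most $m$ steps. The residual flow is always supported on the current acyclic network, so it is zero at the end and $X$ is a sweep for $\bar x$. Omitting paths with $\lambda_i=0$ adds no switches. Closing the circle adds at most one switch per node.

The analysis counts pairs of nodes whose distance passes a threshold. It is related to the counting of node pairs in the flow bound of Even and Tarjan [5].

**Lemma 2.** *Suppose that $w_i(v)$ is nondecreasing in $i$ for every $v$. If the total weight is at most $W$ during $T$ consecutive steps, then the sum of $c_i$ over these steps is at most $16W\sqrt T$.*

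**Proof.** Let $d_i(a,b)$ be the least $w_i$-weight of the interior nodes of an $a$–$b$ path in $D_i$, or $\infty$ if there is none. It is nondecreasing in $i$.

Fix $c>0$ and consider a step with $c_i>c$. Then $c<W$. Deleting $e_i$ splits $Q_i$ into an initial part and a final part. Let $A_i$ consist of the nodes $a$ of the initial part such that the nodes following $a$ in that part weigh at most $c/4$. Let $B_i$ consist of the nodes $b$ of the final part such that the nodes preceding $b$ in that part weigh at most $c/4$. For $(a,b)\in A_i\times B_i$,
$$d_i(a,b)\le c/2<d_{i+1}(a,b).$$
The first inequality is witnessed by $Q_i$. If the second failed, we could replace the $a$–$b$ section of $Q_i$ by a path of $D_{i+1}$ whose interior has $w_i$-weight at most $c/2$. By acyclicity the result is a path, and it would give $c_i\le c$.

Consequently the sets $A_i\times B_i$ are disjoint for different steps with $c_i>c$.

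Let $w^*$ be the weights in the last of the $T$ steps, increased by $W$ at $s$ and at $t$. Either $s\in A_i$ or $w_i(A_i)>c/4$, so $w^*(A_i)>c/4$. Likewise $w^*(B_i)>c/4$. Also $t\notin A_i$ and $s\notin B_i$, and
$$\sum_{a\ne t,\ b\ne s}w^*(a)w^*(b)\le4W^2.$$
Hence at most $64W^2/c^2$ steps have $c_i>c$, and
$$\sum_ic_i\le\int_0^\infty\min\{T,\,64W^2/c^2\}\,dc=16W\sqrt T.\qquad\square$$

**Theorem 4.** *Let $\bar x$ be a unit $s$–$t$ flow in an acyclic network with $m\ge1$ arcs.*

(a) *For any node weights $w\ge0$, there is a sweep with $\sum_vw_v\sigma_v\le(16\sqrt m+1)\sum_vw_v$.*

(b) *There is a sweep with $\sigma_v=O(\sqrt{m\log(m+1)})$ for every node $v$.*

**Proof.** Part (a) is Lemma 2 with constant weights.

For (b) we use multiplicative reweighting, as Chazelle and Welzl [2] do for spanning paths of low crossing number. Put
$$\ell=\lceil\log_2(m+1)\rceil,\qquad T=\lceil m/\ell\rceil,\qquad\eta=1/(32\sqrt T).$$
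Start with unit weights. After each step, multiply by $1+\eta$ the weight of every node that entered or left the path. Step $i$ thus increases the total weight by $\eta c_i$.

Consider a block of at most $T$ steps that starts with total weight $W_0$. By induction on its steps and Lemma 2, the total weight never exceeds
$$W_0+\eta\cdot16\cdot2W_0\sqrt T=2W_0.$$
At most $\ell$ blocks cover all the steps, so the final total weight is at most $(m+1)2^\ell\le4^\ell$. Since $1+\eta\ge2^\eta$, no weight is multiplied more than $2\ell/\eta$ times. Therefore $\sigma_v\le64\ell\sqrt T+1$. □

### 3.3. Paths in a network of genus $g$

We now replace the network by one of size $O(g+1)$, at the cost of a constant factor in the number of switches of each arc.

**Lemma 3.** *Let $\bar x$ be a unit $s$–$t$ flow in an acyclic network $D$ of genus at most $g$. There are an acyclic network $K$ with at most $80g+10$ arcs, a unit flow $\bar y$ in $K$, and for each arc $e$ of $D$ a list $N(e)$ of at most 12 nodes of $K$ (repetitions allowed), with the following property. Every sweep $Y$ for $\bar y$ yields a sweep $X$ for $\bar x$ such that*
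$$\sigma_e(X)\le12+\sum_{\pi\in N(e)}\sigma_\pi(Y)\qquad\text{for all }e.$$

**Proof.** Delete the arcs without flow and the isolated nodes. Then $D$ is connected, $s$ is its only source and $t$ is its only sink. Decreasing $g$ if necessary, embed $D$ cellularly with genus $g$. Let it have $n$ nodes and $m$ arcs.

*Step 1: All but $O(g+1)$ faces behave as in the plane.* A *corner* at a node lies between two cyclically consecutive arcs. Call it a *fork* if both arcs leave the node, a *join* if both enter it, and a *passage* otherwise.

A node $v\ne s,t$ has $2j_v$ passages for some $j_v\ge1$, and its number of joins is its indegree minus $j_v$. All corners at $t$ are joins. The boundary walk of a face $f$ has equally many forks and joins, say $k_f$ of each, and $k_f\ge1$ by acyclicity. Counting joins gives $\sum_fk_f=m-\sum_{v\ne s,t}j_v$. With Euler's formula this yields the combinatorial index formula (cf. [7])
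$$\sum_f(k_f-1)+\sum_{v\ne s,t}(j_v-1)=2g.\tag{1}$$

At each node choose a starting corner, taking a passage if the node is not $s$ or $t$. From this corner, list the leaving arcs clockwise and the entering arcs counterclockwise. If $j_v=1$ and the flow is drawn upwards, both lists run from left to right. Lists of this kind are the framings of Danilov et al. [3]. Two consecutive arcs of an entering list form an *in-pair*, and *out-pairs* are defined likewise. There are $m-n+1$ in-pairs.

Call a face $f$ *good* if $k_f=1$, it contains neither of the starting corners at $s$ and $t$, and all its passages are at nodes with $j_v=1$. By (1), the number of other faces is at most
$$\sum_f(k_f-1)+2+4\sum_{v\ne s,t}(j_v-1)\le8g+2.$$
So there are at least $m-n-10g$ good faces. The fork of a good face is an out-pair and its join is an in-pair. Hence, with $q=10g+1$, all but at most $q$ in-pairs are joins of good faces.

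The boundary of a good face consists of two directed paths from its fork to its join. The path with the face on its right begins with the first arc of the out-pair and ends with the first arc of the in-pair. At each interior node it uses the last entering arc and the last leaving arc. The other path connects the second arcs of the two pairs, and at each interior node it uses the first entering arc and the first leaving arc.

*Step 2: Hubs.* We select certain nodes as *hub* nodes. Each hub $h\ne t$ receives a half-open real interval $J_h$, whose length is the flow through $h$. These intervals have disjoint closures.

A *word* is a nonempty finite sequence of nonempty half-open subintervals of the $J_h$. Consecutive terms $[\alpha,\beta)$, $[\beta,\gamma)$ are always fused into one. The *length* of a word is the total length of its terms. We process the nodes in topological order as follows.

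- The node $s$ is a hub.
- For $v\ne s$, concatenate the words of the entering arcs, in the order of the list, to form the word $I_v$. Make $v$ a hub if $v=t$ or if $I_v$ has at least four terms.
- For $v\ne t$, put $O_v=J_v$ if $v$ is a hub, and $O_v=I_v$ otherwise. Cut $O_v$ into consecutive words $W_e$ of lengths $\bar x_e$, one for each leaving arc, in the order of the list.

Every $W_e$ has at most three terms. Each point $\alpha\in J_h$ is passed along a path from $h$ until it reaches another hub. We call this path the *route* of $\alpha$. It consists precisely of the arcs whose words contain $\alpha$. The terms of the words $I_h$, for hubs $h\ne s$, are called *pieces*. They partition the intervals $J_h$.

We claim that there are at most $4q+1$ pieces. Let $r(W)$ be the number of terms of a word $W$, minus one. Call an in-pair or out-pair $(e,e')$ *broken* if the right endpoint of the last term of $W_e$ differs from the left endpoint of the first term of $W_{e'}$. Then
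$$r(I_v)=\sum_{e\text{ enters }v}r(W_e)+\#\{\text{broken in-pairs at }v\},$$
$$r(O_v)=\sum_{e\text{ leaves }v}r(W_e)+\#\{\text{broken out-pairs at }v\}.$$
Let $B_{\rm in}$ and $B_{\rm out}$ be the total numbers of broken in-pairs and out-pairs. Summing over the nodes and subtracting gives
$$R:=\sum_{\text{hubs }h\ne s}r(I_h)=B_{\rm in}-B_{\rm out}.\tag{2}$$

Consider a good face with no passage at a hub. By the last paragraph of Step 1, the final endpoint of the word is constant along its first boundary path, and the initial endpoint is constant along the second. So its join is broken only if its fork is broken.

Let $k$ be the number of hubs other than $s$ and $t$. Each of them has a passage in at most two good faces. Therefore $B_{\rm in}\le q+2k+B_{\rm out}$. Each of these $k$ hubs contributes at least 3 to $R$, so (2) gives
$$3k\le R\le q+2k.$$
Thus $k\le q$ and $R\le3q$. The number of pieces is $R+k+1\le4q+1$, as claimed.

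*Step 3: The network $K$.* The nodes of $K$ are the pieces together with $t$. Let $\pi\subseteq J_h$ be a piece that is a term of $I_{h'}$. At most two arcs leave $\pi$:

- An *exit arc* goes to the leftmost piece of $J_{h'}$, or to $t$ if $h'=t$. Its flow is the length $|\pi|$.
- If $\pi$ is followed in $J_h$ by a piece $\pi^+$, an arc goes to $\pi^+$. Its flow is the length of the part of $J_h$ to the right of $\pi$.

This defines a unit flow $\bar y$ from the leftmost piece of $J_s$ to $t$. The network is acyclic and has at most $2(4q+1)=80g+10$ arcs.

*Step 4: Lifting a sweep.* Let $Y$ be a sweep for $\bar y$. Let $T_\pi$ be the set of $u$ for which $Y(u)$ visits $\pi$, and put $T_{\pi^+}=\emptyset$ if $\pi^+$ does not exist. Only one arc enters $\pi^+$, so $T_{\pi^+}\subseteq T_\pi$. The exit arc of $\pi$ is used exactly on the set $S_\pi=T_\pi\setminus T_{\pi^+}$, which has measure $|\pi|$. Let $\phi_\pi:S_\pi\to\pi$ be the increasing measure-preserving bijection.

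Define $X(u)$ by concatenating the routes of the points $\phi_\pi(u)$, over the pieces $\pi$ whose exit arcs lie on $Y(u)$. This is an $s$–$t$ walk in $D$, hence a path. It contains $e$ exactly when one of these points lies in $W_e$, and at most one of them can do so. Thus the mean of $X_e$ is the length of $W_e$, which is $\bar x_e$.

It remains to count the switches. For a fixed hub $h$, the sets $S_\pi$ with $\pi\subseteq J_h$ are disjoint, so their maps combine into one map $\phi_h$ onto $J_h$. For $\alpha\in\pi\subseteq J_h$, put $u_0=\phi_\pi^{-1}(\alpha)$. Then
$$\{u:\phi_h(u)\ge\alpha\}=\bigl(T_{\pi^+}\cap[0,u_0)\bigr)\cup\bigl(T_\pi\cap[u_0,1)\bigr).\tag{3}$$
The indicator of this set has at most $\sigma_\pi(Y)+\sigma_{\pi^+}(Y)+2$ switches, where the middle term is omitted if $\pi^+$ does not exist. If $\alpha$ is the right endpoint of $J_h$, the set on the left of (3) is empty.

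Each term of $W_e$ contributes the difference of two such sets, and $W_e$ has at most three terms. Let $N(e)$ list the pieces $\pi$ and $\pi^+$ belonging to the at most six endpoints. This list does not depend on $Y$, and the stated inequality follows. □

**Theorem 5.** *Let $\bar x$ be a unit $s$–$t$ flow in an acyclic network of genus at most $g$.*

(a) *For any arc weights $w\ge0$, there is a sweep with $\sum_ew_e\sigma_e=O(\sqrt{g+1})\sum_ew_e$.*

(b) *There is a sweep with $\sigma_e=O\bigl(\sqrt{(g+1)\log(g+2)}\bigr)$ for every arc $e$.*

*The implied constants are absolute.*

**Proof.** Take $K$ from Lemma 3. For (a), give each node $\pi$ of $K$ the sum of the weights $w_e$ over all its occurrences in the lists $N(e)$. The total node weight is at most $12\sum_ew_e$. Theorem 4(a) and Lemma 3 give
$$\sum_ew_e\sigma_e\le\bigl(24+192\sqrt{80g+10}\,\bigr)\sum_ew_e.$$
For (b), lift the sweep given by Theorem 4(b). □

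The following example shows that the order of the bound in (a) cannot be improved, even with equal weights. Let $g\ge2$ and $r=\lfloor\sqrt{2g+1}\rfloor$, so that $r\ge\max\{2,\sqrt g\}$.

Connect $s$ to each of the nodes $a_1,\dots,a_r$ by a separate path of $r$ arcs. Connect each of the nodes $b_1,\dots,b_r$ to $t$ by a separate path of $r$ arcs. Add all the arcs $(a_i,b_j)$. Put flow $1/r^2$ on each arc $(a_i,b_j)$ and flow $1/r$ on every other arc. The network has $3r^2$ arcs and $2r^2+2$ nodes. By Euler's formula, its genus is at most $(r^2-1)/2\le g$.

Each arc $(a_i,b_j)$ lies on exactly one $s$–$t$ path, so every sweep uses all $r^2$ paths. Two distinct paths differ in at least $2r$ arcs. Hence $\sum_e\sigma_e\ge2r^3$, and every sweep satisfies
$$\max_e\sigma_e\ \ge\ \frac1{|E|}\sum_e\sigma_e\ \ge\ \frac23\sqrt g.$$
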